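\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\hA}{\hat{\mathbf{A}}}
\newcommand{\hS}{\hat{\mathbf{S}}}
\newcommand{\hX}{\hat{\mathbf{X}}}
\newcommand{\ones}{\mathbf{1}}

\begin{document}
\title{A Short Proof of the Sensitivity Bound for Graph Convolutional Neural Networks under Random Edge Errors}
\author{Claude}
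\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Ollila and Vorobyov bounded the expected change in the output of a multilayer Graph Convolutional Neural Network (GCNN) when edges are added and deleted at random. This paper proves their bound from one telescoping identity and one scalar induction that starts at the input. No lemma is imported, no cases are distinguished, and no layer is treated separately. One subscript in the stated bound has to be corrected: the printed version fails on a three-node graph, while the corrected version can hold with equality at every depth. The proof covers all depths, filter orders and perturbation sizes, and every bounded random graph shift operator (GSO). The bounds for graph filters and for two standard architectures follow by substitution.
\end{abstract}

\begin{IEEEkeywords}
Graph convolutional neural network, random edge errors, sensitivity bound, telescoping identity
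\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{G}{raph} convolutional neural networks (GCNNs) alternate polynomial filters in a graph shift operator (GSO) with nonlinear activations. A trained network is often run on a graph that has missing or spurious edges. Sensitivity analysis asks how far such errors can move its output.

The basic estimates are deterministic. In~\cite[Lemma~3]{levie}, the difference between powers of two self-adjoint matrices is bounded by recursion on the exponent. In~\cite{gama}, filter bounds are propagated through the layers of a network. The work~\cite{kenlay} does this for first-order layers with a normalized GSO, splitting the error of a layer into an inherited part and a new part.

Random errors are the subject of a second group of papers. In~\cite{miettinen}, edges are added and deleted independently, and~\cite{gao} studies GCNNs under random edge losses. For the model of~\cite{miettinen}, Wang, Ollila and Vorobyov~\cite[Theorem~3]{wang} bound the expected output error of a general GCNN. This is their main theorem. It treats the norm of the perturbed GSO as random, and retains its moments and its covariances with the errors. Their proof imports the lemma of~\cite{levie} and reuses a two-case calculation for filters. It then works out the first and second layers separately and appeals to induction for the others.

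More recent multilayer bounds concern random input signals~\cite{zhang}, spectral sparsifiers~\cite{krishnagopal}, and noisy geometric graphs~\cite{netto}. The closest to this paper is~\cite{netto}, which uses the same splitting for first-order layers and records the telescoping identity for matrix powers. Its expected bound replaces the random GSO norm by a constant, and~\cite{zhang,krishnagopal} assume such a constant from the start. These results therefore do not give the theorem of~\cite{wang}, of which we know no proof besides the original.

Our contributions are the following.

\textit{1. A short, self-contained proof.} The bound of~\cite{wang} is defined by two recursive sequences. We follow only the combination that appears in the conclusion. It satisfies a single recursion starting from zero, whose terms match the expectation of one matrix estimate. This removes the imported lemma, the preliminary filter calculation with its two cases, and the separate first and second layers. Appendix~\ref{app:main} is the entire proof. Telescoping is classical and the splitting is that of~\cite{gama,kenlay,wang,netto}; the simplification lies in reducing the theorem to this one step.

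\textit{2. A necessary correction.} One coefficient printed in~\cite[Theorem~3]{wang} as $\lambda_k$ must be $\lambda_{k+1}$. We disprove the printed statement and prove the corrected one, with every other constant unchanged and no added hypothesis. An equality case shows that the corrected coefficient cannot be lowered in general.

\textit{3. The accompanying bounds.} The filter bound of~\cite{wang} becomes a special case of the main theorem. We also justify the closed-form GSO bound of~\cite{wang} without the independence assumption used there.

\textbf{Outline.} Sections~\ref{sec:prelim} and~\ref{sec:problem} define the network and the error model. Section~\ref{sec:gso} bounds the GSO error. Section~\ref{sec:gcnn} states the main theorem and its special cases, and does not depend on Section~\ref{sec:gso}. Section~\ref{sec:examples} gives two examples, and Section~\ref{sec:conclusion} concludes. Proofs are in the appendices.

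\textbf{Notation.} Matrices are written in boldface, $\|\cdot\|$ is the spectral norm, $\bI$ is the identity, and $\ones_N$ is the all-ones vector. A hat marks a quantity computed on the perturbed graph. Zeroth powers equal $1$ or $\bI$. Statements and numbering quoted from~\cite{wang} refer to its arXiv version.

\section{Preliminaries}
\label{sec:prelim}
\noindent\textbf{Graph and GSO.} Fix a simple undirected graph on $N$ nodes, with adjacency matrix $\bA$ and degrees $d_u$. A GSO is a matrix $\bS\in\mathbb{R}^{N\times N}$ built from the graph, such as $\bA$, $\bA+\bI$, the Laplacian, or a normalization of one of these.

\noindent\textbf{GCNN.} Fix an input $\bX_0\in\mathbb{R}^{N\times F_0}$ and weights $\bH_{\ell k}\in\mathbb{R}^{F_{\ell-1}\times F_\ell}$. The network computes
\begin{equation}\label{eq:net}
\bX_\ell=\sigma_\ell\Big(\sum_{k=1}^K\bS^k\bX_{\ell-1}\bH_{\ell k}\Big),\quad \ell=1,\dots,L.
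\end{equation}
As in~\cite[Appendix~C]{wang}, each activation has a Lipschitz constant $C_\ell$, meaning that
\begin{equation}\label{eq:lip}
\|\sigma_\ell(\bU)-\sigma_\ell(\bV)\|\le C_\ell\|\bU-\bV\|\quad\text{for all }\bU,\bV.
\end{equation}

\section{Problem Formulation}
\label{sec:problem}
Replace $\bS$ in~\eqref{eq:net} by a random matrix $\hS=\bS+\bE$, keeping the weights and the input $\hX_0=\bX_0$. The error at layer $\ell$ is
\begin{equation}
\delta_\ell=\|\hX_\ell-\bX_\ell\|.
\end{equation}
Thus $\delta_0=0$, and the goal is to bound $\Ex[\delta_L]$ in terms of $\Ex[\|\bE\|]$. The unperturbed features $\bX_\ell$ are deterministic.

\subsection{Probabilistic Graph Error Model}
In the model of~\cite{miettinen,wang}, each edge is deleted with probability $\epsilon_1$ and each non-edge is added with probability $\epsilon_2$, independently over unordered pairs of distinct nodes. This gives a random adjacency matrix $\hA$, from which $\hS$ is built.

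There are finitely many outcomes, so $\hS$ is bounded. The main theorem needs only this fact, and only to make the moments finite. In particular, it also applies after conditioning on the absence of isolated nodes, which~\cite{wang} assumes.

\section{Expected Bound for GSO Error}
\label{sec:gso}
Let $Y_u$ count the altered pairs at node $u$, and put $P_u(t)=\Pr(Y_u\le t)$. The variable $Y_u$ is a sum of independent $\mathrm{Bin}(d_u,\epsilon_1)$ and $\mathrm{Bin}(N-1-d_u,\epsilon_2)$ variables, so $P_u$ is explicit.

\begin{theorem}[{\cite[Theorem~1]{wang}}]\label{thm:gso}
In the unconditioned error model with $\bS=\bA$ and $\hS=\hA$,
\begin{equation}\label{eq:gso}
\Ex[\|\bE\|]\le\sum_{t=0}^{N-2}\Big(1-\prod_{u=1}^NP_u(t)\Big).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:gso}.
\end{proof}

The right side is the mean of the distribution function $\prod_uP_u$, which is the closed form in~\cite{wang}. The derivation there treats the $Y_u$ as independent, although $Y_u$ and $Y_v$ both count the pair $\{u,v\}$. Harris's inequality shows that the bound holds despite this dependence.

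\section{GCNN Sensitivity}
\label{sec:gcnn}
Throughout this section, $\hS$ is any bounded random matrix. Following~\cite{wang}, put $\lambda=\max\{\|\bS\|,\|\hS\|\}$ and
\begin{equation}\label{eq:moments}
\begin{gathered}
\lambda_k=\Ex[\lambda^{k-1}],\qquad \zeta_k=\Cov[\|\bE\|,\lambda^{k-1}],\\
\mu_{k,\ell}=\sqrt{\Var[\delta_\ell]\,\Var[\lambda^k]}.
\end{gathered}
\end{equation}

\subsection{Graph Filter Sensitivity Analysis}
A single filter shows the form of the bound. We will deduce this case from the network theorem.

\begin{proposition}[{\cite[Theorem~2]{wang}}]\label{prop:filter}
For $h(z)=\sum_{k=0}^Kh_kz^k$,
\begin{equation}
\Ex[\|h(\hS)-h(\bS)\|]\le\sum_{k=1}^Kk|h_k|\big(\lambda_k\Ex[\|\bE\|]+\zeta_k\big).
\end{equation}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:special}.
\end{proof}

\subsection{GCNN Sensitivity Analysis}
\begin{theorem}[{GCNN sensitivity; \cite[Theorem~3]{wang}, corrected}]\label{thm:main}
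Set $B_0=C_0=D_0=0$, and for $\ell=1,\dots,L$ define
\begin{align}
B_\ell&=\sum_{k=1}^K\big(\lambda_{k+1}C_{\ell-1}B_{\ell-1}+k\lambda_k\|\bX_{\ell-1}\|\big)\|\bH_{\ell k}\|,\label{eq:B}\\
D_\ell&=\sum_{k=1}^K\big(\mu_{k,\ell-1}+\lambda_{k+1}C_{\ell-1}D_{\ell-1}\notag\\
&\hspace{7em}+k\zeta_k\|\bX_{\ell-1}\|\big)\|\bH_{\ell k}\|.\label{eq:D}
\end{align}
Then the network~\eqref{eq:net} satisfies
\begin{equation}\label{eq:main}
\Ex[\|\hX_L-\bX_L\|]\le C_LB_L\,\Ex[\|\bE\|]+C_LD_L.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Since $\mu_{k,0}=0$, the values $B_1$ and $D_1$ agree with those defined separately in~\cite{wang}.

\begin{remark}[What was corrected?]\label{rem:correction}
In~\cite{wang}, the coefficient of $C_{\ell-1}D_{\ell-1}$ in~\eqref{eq:D} is printed as $\lambda_k$. We write $\tilde D_\ell$ for the sequence so obtained. The slip occurs in the second-layer calculation there: a bound for $\Ex[\delta_1]$ is multiplied by $\lambda_{k+1}$, but its second term is recorded with $\lambda_k$. Thus~\eqref{eq:D} is what that calculation yields. Section~\ref{sec:examples} shows that~\eqref{eq:main} can fail with $\tilde D_L$.

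The two statements coincide when $L=1$. They also coincide when $\lambda$ is constant, since then $D_\ell=\tilde D_\ell=0$. This covers normalized adjacency matrices, which have norm $1$, and the case $\bS=\bA$ with deletions only, where $\|\hA\|\le\|\bA\|$.
\end{remark}

\begin{remark}[What else does the proof give?]\label{rem:general}
The proof applies unchanged in three further situations.
\textit{(i)} The number $\mu_{k,\ell}$ may be lowered to $\Cov[\delta_\ell,\lambda^k]$, which is the definition used in~\cite[Appendix~C]{wang}.
\textit{(ii)} The variable $\lambda$ may be any bounded common upper bound for $\|\bS\|$ and $\|\hS\|$. A constant choice gives $D_L=0$.
\textit{(iii)} Features and their errors may be measured in the Frobenius norm, including in~\eqref{eq:lip}, while GSOs, $\bE$ and weights keep the spectral norm. For an entrywise activation, $C_\ell$ can then be taken to be its scalar Lipschitz constant.
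\end{remark}

\subsection{Specifications for GCNN Variants}
\subsubsection{Specification for GIN}
A single layer of the Graph Isomorphism Network (GIN)~\cite{gin} uses $\bS=\bA+(1+\varepsilon)\bI$ and computes
\[
\bX_1=\sigma''\big(\sigma'(\bS\bX_0\bW_1+\bG_1)\bW_2+\bG_2\big).
\]
Here $\bG_1,\bG_2$ are biases, and $\sigma',\sigma''$ have Lipschitz constants $C',C''$.

\begin{corollary}[{\cite[Corollary~1]{wang}}]\label{cor:gin}
This layer satisfies
\[
\Ex[\delta_1]\le C'C''\|\bW_1\|\|\bW_2\|\|\bX_0\|\,\Ex[\|\bE\|].
\]
\end{corollary}
\begin{proof}
See Appendix~\ref{app:special}.
\end{proof}

\subsubsection{Specification for SGCN}
The Simple Graph Convolution Network (SGCN)~\cite{sgcn} computes $\bX_1=\sigma_1(\bS^K\bX_0\bH)$.

\begin{corollary}\label{cor:sgcn}
The SGCN satisfies
\[
\Ex[\delta_1]\le KC_1\|\bX_0\|\|\bH\|\big(\lambda_K\Ex[\|\bE\|]+\zeta_K\big).
\]
\end{corollary}
\begin{proof}
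See Appendix~\ref{app:special}.
\end{proof}

This is~\cite[Corollary~2]{wang} with the factor $K$ from~\eqref{eq:B} restored in the first term.

\section{Numerical Examples}
\label{sec:examples}
Both examples can be checked by hand. They use one feature, $K=1$, unit weights, identity activations, $\epsilon_1=0$ and $\epsilon_2=1/2$. All signals are nonnegative, so ReLU activations give the same values. Each graph has exactly one non-edge. Let $\xi\in\{0,1\}$ indicate that it is added. Then $\|\bE\|=\xi$, $\lambda_1=1$ and $\zeta_1=0$, and the recursions become
\begin{equation}\label{eq:simple}
\begin{gathered}
B_\ell=\lambda_2B_{\ell-1}+\|\bX_{\ell-1}\|,\\
D_\ell=\lambda_2D_{\ell-1}+\mu_{1,\ell-1},\quad
\tilde D_\ell=\tilde D_{\ell-1}+\mu_{1,\ell-1}.
\end{gathered}
\end{equation}

\subsection{Equality at Every Depth}
Take two nonadjacent nodes, the GSO $\bS=\bA+\bI=\bI$, and $\bX_0=\ones_2/\sqrt2$. Then $\bX_\ell=\bX_0$, $\lambda=1+\xi$ and $\delta_\ell=(2^\ell-1)\xi$. Hence $\lambda_2=3/2$ and $\mu_{1,\ell}=(2^\ell-1)/4$. The bound $R_\ell=B_\ell/2+D_\ell$ obeys
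\[
R_\ell=\tfrac32R_{\ell-1}+\tfrac14(2^{\ell-1}-1)+\tfrac12,\qquad R_0=0.
\]
The solution is $R_\ell=(2^\ell-1)/2=\Ex[\delta_\ell]$, so~\eqref{eq:main} is an equality for every $L$. The first values are as follows.
\begin{center}
\begin{tabular}{cccccc}
\toprule
$\ell$&$B_\ell$&$D_\ell$&$\tilde D_\ell$&$\Ex[\delta_\ell]=R_\ell$&printed bound\\
\midrule
1&$1$&$0$&$0$&$1/2$&$1/2$\\
2&$5/2$&$1/4$&$1/4$&$3/2$&$3/2$\\
3&$19/4$&$9/8$&$1$&$7/2$&$27/8$\\
\bottomrule
\end{tabular}
\end{center}
Since $D_2>0$, any coefficient smaller than $\lambda_2$ in the recursion for $D_\ell$ makes the bound false at $L=3$.

\subsection{Failure of the Printed Bound without Isolated Nodes}
The printed bound also fails under all the conventions of~\cite{wang}. Take the path on three nodes, $\bS=\bA$ and $\bX_0=\ones_3/\sqrt3$. The perturbed graph is the path, of norm $\sqrt2$, or the triangle, of norm $2$. Thus $\lambda=\sqrt2+(2-\sqrt2)\xi$, with mean $m=\lambda_2=1+1/\sqrt2$.

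On the triangle $\hX_\ell=2^\ell\bX_0$, while on the path $\bA^2\bX_0=2\bX_0$. Therefore
\[
\Ex[\delta_{12}]=\tfrac12(2^{12}-2^6)=2016.
\]
From~\eqref{eq:simple}, $\|\bX_\ell\|\le2^{\ell/2}$ and $m(m-\sqrt2)=1/2$, we get
\[
B_L\le\sum_{\ell=0}^{L-1}m^{L-1-\ell}\,2^{\ell/2}\le\frac{m^L}{m-\sqrt2}=2m^{L+1}.
\]
Next, $0\le\bX_\ell\le2^\ell\bX_0$ entrywise, so $\delta_\ell=a_\ell\xi$ for a constant $0\le a_\ell\le2^\ell$. This gives $\mu_{1,\ell}=(2-\sqrt2)a_\ell/4\le0.15\cdot2^\ell$, and hence $\tilde D_L\le0.15\cdot2^L$. Since $m<2$ and $m^3<5$, the printed bound at $L=12$ is
\[
\tfrac12B_{12}+\tilde D_{12}\le m^{13}+0.15\cdot2^{12}<1250+615<2016.
\]

\section{Conclusion and Discussion}
\label{sec:conclusion}
The sensitivity theorem of~\cite{wang}, with one subscript corrected, follows from a single induction step that is the same at every layer. The step uses neither symmetry of the GSO nor independence of the edge errors. The correction is necessary, and the corrected bound is attained.

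As in~\cite{wang}, the constant $D_L$ involves variances of the errors in earlier layers, which may be hard to evaluate. Remark~\ref{rem:general}(ii) removes them at the cost of a worst-case GSO norm. The equality case is a two-node graph, and we make no claim of tightness for trained networks on large graphs.

\appendices
\section{Upper Bound of $\Ex[\|\bE\|]$}
\label{app:gso}
\begin{proof}[Proof of Theorem~\ref{thm:gso}]
Since $\bE$ is symmetric, its norm is its spectral radius. This is at most its largest absolute row sum $Y=\max_uY_u$, as used in~\cite{kenlay,wang}.

Harris's inequality~\cite{harris}, \cite[Ch.~6]{alon} states that decreasing events $\mathcal A_1,\dots,\mathcal A_N$ in finitely many independent $\{0,1\}$-valued variables satisfy $\Pr(\bigcap_u\mathcal A_u)\ge\prod_u\Pr(\mathcal A_u)$. The events $\{Y_u\le t\}$ are decreasing in the indicators of the altered pairs, so $\Pr(Y\le t)\ge\prod_uP_u(t)$. Substituting this in $\Ex[Y]=\sum_{t=0}^{N-2}\Pr(Y>t)$ gives~\eqref{eq:gso}.
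\end{proof}

\section{GCNN Sensitivity}
\label{app:main}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $R_\ell=C_\ell(B_\ell\Ex[\|\bE\|]+D_\ell)$. We show by induction that $\Ex[\delta_\ell]\le R_\ell$. Both sides vanish at $\ell=0$.

Let $\ell\ge1$. Since $\bE=\hS-\bS$, telescoping gives
\begin{multline*}
\hS^k\hX_{\ell-1}-\bS^k\bX_{\ell-1}\\
=\hS^k(\hX_{\ell-1}-\bX_{\ell-1})+\sum_{j=1}^k\hS^{k-j}\bE\,\bS^{j-1}\bX_{\ell-1}.
\end{multline*}
Each factor $\bS$ or $\hS$ has norm at most $\lambda$. So by~\eqref{eq:net} and~\eqref{eq:lip},
\begin{equation}\label{eq:step}
\delta_\ell\le C_\ell\sum_{k=1}^K\big(\lambda^k\delta_{\ell-1}+k\lambda^{k-1}\|\bE\|\|\bX_{\ell-1}\|\big)\|\bH_{\ell k}\|.
\end{equation}
The mean of a product is the product of the means plus the covariance. Hence
\begin{align*}
\Ex[\lambda^{k-1}\|\bE\|]&=\lambda_k\Ex[\|\bE\|]+\zeta_k,\\
\Ex[\lambda^k\delta_{\ell-1}]&\le\lambda_{k+1}R_{\ell-1}+\mu_{k,\ell-1},
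\end{align*}
where the second line uses the induction hypothesis, $\lambda_{k+1}\ge0$, and Cauchy--Schwarz. Taking expectations in~\eqref{eq:step} gives
\begin{multline*}
\Ex[\delta_\ell]\le C_\ell\sum_{k=1}^K\Big(\lambda_{k+1}R_{\ell-1}+\mu_{k,\ell-1}\\
+k\big(\lambda_k\Ex[\|\bE\|]+\zeta_k\big)\|\bX_{\ell-1}\|\Big)\|\bH_{\ell k}\|.
\end{multline*}
The sum is $\Ex[\|\bE\|]$ times~\eqref{eq:B} plus~\eqref{eq:D}, so the right side is $R_\ell$.
\end{proof}

\section{Graph Filter, GIN and SGCN Sensitivity}
\label{app:special}
\begin{proof}[Proofs of Proposition~\ref{prop:filter} and Corollaries~\ref{cor:gin} and~\ref{cor:sgcn}]
Each is Theorem~\ref{thm:main} with $L=1$.

For the filter, take $\bX_0=\bI$, $\bH_{1k}=h_k\bI$ and the identity activation. The term $h_0\bI$ cancels in the difference.

For the GIN, take $K=1$, $\bH_{11}=\bW_1$ and $\sigma_1(\bU)=\sigma''(\sigma'(\bU+\bG_1)\bW_2+\bG_2)$. Then~\eqref{eq:lip} holds with $C_1=C'C''\|\bW_2\|$, and $\lambda_1=1$, $\zeta_1=0$.

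For the SGCN, take $\bH_{1K}=\bH$ and $\bH_{1k}=\mathbf{0}$ for $k<K$.
\end{proof}

\end{document}
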